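\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\tp}{\operatorname{top}}

\title{Beyond Edge Density: Sharp Clique Bounds from the Degree Distribution of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the degrees of a dense graph constrain its clique counts. Razborov, Nikiforov and Reiher determined the minimum density of $r$-cliques at a given edge density. We prove a sharp refinement for every $r\ge3$, which uses the edge density together with the average degree of an explicit fraction of the lowest-degree vertices.

For triangles, this gives a universal extremal degree distribution. Among all large graphs with a given edge density and at most a given triangle density, one explicit block model asymptotically minimizes the average of \emph{every} convex function of the normalized degree. This one model therefore minimizes all star densities and the degree variance, and it yields a sharp inequality for $3$-profiles.

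For all $r$, we obtain the asymptotic minimum number of $r$-cliques when the edge density and a lower bound on the minimum degree are both prescribed. This bound interpolates between the clique density theorem, which we use as a tool, and the inequality conjectured by Lo in 2010, which follows. The proofs proceed by induction over ego graphs.
\end{abstract}

\section*{Categories and Subject Descriptors}
G.2.2 [\textbf{Graph Theory}]

\section*{Keywords}
3-profiles; Clique Density; Degree Distributions; Convex Order; Ego Graphs

\section{Introduction}

For a graph $G(V,E)$, write $e=2|E|/|V|^2$ for the edge density and $k_r(G)$ for the number of $r$-cliques divided by $|V|^r$. When $e>1/2$ there must be many triangles. For example, at $e=0.6$ Razborov's theorem~\cite{Razborov} says that the smallest possible value of $6k_3$ is about $0.1415$. A \emph{regular} graph of the same density has $6k_3\ge0.144$~\cite{Lo}. A graph can therefore save triangles only by making its degrees uneven.

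This tradeoff is part of the geometry of $3$-profiles, the vectors of induced $3$-vertex subgraph counts. These vectors serve as coordinates for networks and their ego graphs~\cite{Ugander}, and Elenberg \textit{et al.}~\cite{Elenberg} showed how to compute them at scale. Interpreting the coordinates requires knowing which values are combinatorially possible. A global $3$-profile records the edge density, the degree variance and the triangle density. The local $3$-profiles of~\cite{Elenberg} also record the entire degree distribution. In this paper we determine exactly how uneven that distribution must be in a graph with few triangles, and we prove a related sharp bound for all cliques.

\textbf{Contributions:} Our first contribution, Theorem~\ref{thm:main}, is a family of sharp lower bounds on $k_r$. Their hypothesis is that a specified fraction of the lowest-degree vertices has large enough degree \emph{on average}. The bounds hold for every finite graph, with no error term. They determine the asymptotic minimum of $k_r$ at every combination of edge density and minimum degree bound. One boundary case is the inequality in Lo's conjecture~\cite{Lo}.

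Our second contribution, Theorem~\ref{thm:convex}, is for triangles. Once the edge density and an upper bound on the triangle density are fixed, the feasible limiting degree distributions have a least element in the convex order. Thus the optimal graph does not depend on which convex measure of irregularity we choose. We do not prove the corresponding statement for $r\ge4$, where Theorem~\ref{thm:main} averages over a smaller fraction of the vertices.

The difficulty is that an average degree condition, unlike a minimum degree condition, does not pass to ego graphs in the form that an induction needs. We let each ego graph have its own parameter and compare the resulting errors at non-adjacent vertices through an exact counting identity. A strengthened induction hypothesis pays for the terms of the wrong sign.

\section{Related Work}

We review the closest results and identify the ideas that we borrow.

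\noindent\textbf{Clique Densities:} The asymptotic minimum of $k_r$ at a given edge density was conjectured by Lov\'asz and Simonovits~\cite{LS}. It was proved by Razborov~\cite{Razborov} for $r=3$, Nikiforov~\cite{Nikiforov} for $r=4$, and Reiher~\cite{Reiher} in general. The minimizers are described in~\cite{PR,KLPS}. Varying the weight of a vertex in an extremal graph and then applying induction to its neighborhood goes back to Razborov's proof. Our passage from triangles to larger cliques follows the approach of~\cite{Reiher,KLPS}. These results impose no condition on degrees.

\noindent\textbf{Degree Conditions:} Lo~\cite{Lo} conjectured the minimum of $k_r$ at a given minimum degree. He proved it for minimum degree at most $4|V|/5$ and in some further cases. Chase's proof~\cite{Chase} of the Gan--Loh--Sudakov conjecture gives the triangle inequality by complementation. Chase deletes a well-chosen closed neighborhood, and Chao and Dong~\cite{ChaoDong} simplified the averaging argument. Our first pivot identity is a form of that computation. The edges with negative excess in our appendix correspond to Lo's heavy edges. These works constrain every vertex and do not prescribe the edge density.

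\noindent\textbf{Graph Profiles:} Huang \textit{et al.}~\cite{HLNPS} and Glebov \textit{et al.}~\cite{Glebov} determined the two-dimensional coordinate projections of the set of limiting $3$-profiles. Special members of our extremal family appear in~\cite{Lo,PR,Glebov}. Blekherman and Raymond~\cite{BR} recently studied the lower boundary of the joint profile of edges and two cliques. Our third coordinate is instead a statistic of the degrees.

\section{Sharp Clique Bounds}\label{sec:results}

In this section we describe the extremal graphs and state the main results. Regular bipartite graphs realize every edge density $e\le1/2$ in the limit, so let $1/2<e<1$. Put $\bar e=1-e$, and let $q\ge1$ be the integer with
\[
\frac1{q+2}\le\bar e<\frac1{q+1}.
\]
Let $a_*$ be the largest solution of
\begin{equation}\label{eq:range}
(q+1)a^2+\bigl(1-(q+1)a\bigr)^2\le\bar e .
\end{equation}
At $a=\bar e$, the left side minus the right side is $(1-(q+1)\bar e)(1-(q+2)\bar e)\le0$. So \eqref{eq:range} holds throughout $[\bar e,a_*]$, strictly in its interior. Also $a_*<1/(q+1)$.

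For $a\in[\bar e,a_*]$, define
\[
\bar a=1-qa,\qquad b=\frac{\bar e-qa^2}{\bar a},
\]
\begin{equation}\label{eq:P}
P_r(e,a)=\binom qr a^r+\binom q{r-1}a^{r-1}\bar a+\binom q{r-2}a^{r-2}\,\frac{\bar a(\bar a-b)}2 .
\end{equation}
The block model $\mathcal M(e,a)$ has $q$ independent classes of relative size $a$ and one further class of relative size $\bar a$. Distinct classes are completely joined. The last class is split into two equal independent halves, and each pair across the halves is an edge independently with probability $2(\bar a-b)/\bar a$.

\begin{lem}\label{lem:model}
In the limit, $\mathcal M(e,a)$ has edge density $e$ and $k_r=P_r(e,a)$. A fraction $qa$ of its vertices have normalized degree $1-a$, and the rest have normalized degree $1-b\ge1-a$. The function $P_3(e,\cdot)$ is strictly decreasing on $[\bar e,a_*]$.
\end{lem}
\begin{proof}
By \eqref{eq:range}, $\bar ab\ge a^2+(\bar a-a)^2\ge\bar a^2/2$. Since $\bar e\le a<1/(q+1)$, we also have $b\le a\le\bar a$. So the edge probability lies in $[0,1]$. The degrees follow from the definition. A clique has at most two vertices in the last class, which gives \eqref{eq:P}. Finally,
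\[
\frac{\partial P_3}{\partial a}=-\frac q2\Bigl(\bar e-(q+1)a^2-(1-(q+1)a)^2\Bigr).\qedhere
\]
\end{proof}

The value $P_r(e,a_*)$ is the bound of the clique density theorem, and $\mathcal M(e,\bar e)$ is regular in the limit.

For $0<t\le1$, let $d_t(G)$ be the average of $\deg(v)/|V|$ over the $t|V|$ vertices of lowest degree, with the last vertex counted fractionally. This is a continuous function of $t$.

\begin{theorem}[Clique density with a degree condition]\label{thm:main}
Let $G$ have edge density $e>1/2$. Let $3\le r\le q+2$ and $a\in[\bar e,a_*]$. If
\[
d_{(q+3-r)a}(G)\ge1-a,
\]
then $k_r(G)\ge P_r(e,a)$. In the limit, $\mathcal M(e,a)$ gives equality in both the hypothesis and the conclusion.
\end{theorem}
\begin{proof}
Sharpness is Lemma~\ref{lem:model}. Section~\ref{sec:ego} reduces the inequality to $r=3$, and the appendix proves that case.
\end{proof}

For $r>q+2$ the model has no $r$-cliques, so there is nothing to bound.

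\begin{theorem}[The least spread degree distribution]\label{thm:convex}
Let $G$ have edge density $e>1/2$, let $a\in[\bar e,a_*]$, and suppose $k_3(G)\le P_3(e,a)$. Then every convex function $\varphi:[0,1]\to\mathbb R$ satisfies
\begin{equation}\label{eq:convex}
\frac1{|V|}\sum_{v\in V}\varphi\!\left(\frac{\deg v}{|V|}\right)\ \ge\ qa\,\varphi(1-a)+\bar a\,\varphi(1-b).
\end{equation}
In the limit, $\mathcal M(e,a)$ gives equality for every $\varphi$.
\end{theorem}
\begin{proof}
For $a=\bar e$ this is Jensen's inequality. Otherwise take $\bar e<a'<a$. Then $k_3(G)<P_3(e,a')$, so Theorem~\ref{thm:main} gives $d_{qa'}(G)<1-a'$. Letting $a'\to a$ yields $d_{qa}(G)\le1-a$.

Apply Jensen's inequality separately to the lowest fraction $qa$ of the degrees and to the rest. This produces a two-point distribution with the same weights and mean as the one in \eqref{eq:convex}, whose points are at least as far apart. Convexity gives the result.
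\end{proof}

No graph of density $e$ has $k_3<P_3(e,a_*)$. Any triangle allowance above $P_3(e,\bar e)$ is met by the regular model. So Theorem~\ref{thm:convex} identifies a least degree distribution for every feasible allowance.

\section{Induction over Ego Graphs}\label{sec:ego}

In this section we restate Theorem~\ref{thm:main} for weighted graphs and derive it from its triangle case.

\subsection{Weighted Graphs}

Give each vertex a weight $\mu_v\ge0$, and discard vertices of weight zero. From now on $|S|$ is the total weight of $S$, and integrals are weighted sums. A tuple or clique has the product of its vertex weights, and $k_r$ is the total weight of the $r$-cliques.

Let $C_v$ be the set of \emph{non-neighbors} of $v$, including $v$ itself. The ego graph of $v$ is $G_v=G-C_v$. Define
\[
x_v=|C_v|,\qquad n=\int1,\qquad X=\int x,\qquad
\tp_j=\max\Bigl\{\int\chi x:\ 0\le\chi\le1,\ \int\chi\le j\Bigr\}.
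\]
Lowering weights or adding edges cannot increase $\tp_j$. Also $\tp_j/j$ is nonincreasing in $j$, so
\begin{equation}\label{eq:top}
\tp_j\le j\ \text{ for some }0<j\le q\quad\Longrightarrow\quad \tp_q\le q\ \text{ and }\ X\le\max\{n,q\}.
\end{equation}

We use two published results. Their weighted forms follow from the usual ones by blowing up vertices and taking limits.

\begin{prop}[Clique density theorem~\cite{Razborov,Nikiforov,Reiher}]\label{prop:cdt}
Let $r\ge3$ and $c_1=\dots=c_l\ge c_{l+1}\ge0$. If $n=\sum c_i$ and $X\le\sum c_i^2$, then $k_r$ is at least the $r$-th elementary symmetric polynomial of the $c_i$. The inequality is strict if $X<\sum c_i^2$ and $r\le l+1$.
\end{prop}

The last sentence expresses that the minimum $r$-clique density is strictly increasing for edge densities at least $1-1/(r-1)$.

\begin{prop}[Moon--Moser bound~\cite{MM,LS}]\label{prop:mm}
If $n>0$ and $X\le X^*\le n^2/(r-1)$, then
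$r!\,k_r\ge\prod_{i=0}^{r-1}(n-iX^*/n)$.
\end{prop}

Giving every vertex of an $N$-vertex graph weight $1/(aN)$ turns Theorem~\ref{thm:main} into a case of the following statement. Condition \eqref{eq:barrier} is then \eqref{eq:range}.

\begin{theorem}[Weighted form]\label{thm:weighted}
Let $q,r$ be integers with $3\le r\le q+2$. Suppose a weighted graph has $n=q+M$ with $M\ge1$,
\begin{equation}\label{eq:barrier}
X\ge q+1+(M-1)^2,
\end{equation}
and $\tp_{q+3-r}\le q+3-r$. Then
\[
k_r\ge P_r:=\binom qr+\binom q{r-1}M+\binom q{r-2}\beta,\qquad\text{where }\ \beta=\frac{M^2+q-X}2 .
\]
\end{theorem}

By \eqref{eq:top}, the hypotheses imply $X\le n$, and hence $M\le2$. If equality holds in \eqref{eq:barrier}, then $\beta=M-1$, and the theorem is Proposition~\ref{prop:cdt} with $c=(1,\dots,1,M-1)$.

\subsection{From Triangles to Cliques}

For real $s$, put $E_j(s)=\binom qj+\binom q{j-1}s$.

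\begin{lem}\label{lem:ego}
Let $3\le j\le q+1$. Suppose a weighted graph has $n=q+s$, $X\le\max\{n,q\}$ and $k_j\le E_j(s)$. Then $0\le s\le1$ and $X\ge q+s^2$.
\end{lem}
\begin{proof}
Put $Q=q+1$. If $s>1$, Proposition~\ref{prop:mm} with $X^*=n$ gives the contradiction
\[
k_j\ge\binom Qj\Bigl(1+\frac{s-1}Q\Bigr)^j>\binom Qj\Bigl(1+\frac{j(s-1)}Q\Bigr)=E_j(s).
\]

Suppose $s<0$. Put $p=1-s$ and $X^*=q+s^2=n+p(p-1)$, and let
\[
F_i=i!\,E_i(s)=q(q-1)\cdots(q-i+2)\,(Q-ip).
\]
Since $F_j\ge j!\,k_j\ge0$, we have $F_i>0$ for $1\le i<j$. In particular $F_1=n>0$. Expansion gives
\[
(Q-ip)\Bigl(n-\frac{iX^*}n\Bigr)-(Q-i)\bigl(Q-(i+1)p\bigr)=\frac{i(i-1)p^2(p-1)}n .
\]
So $n-iX^*/n\ge F_{i+1}/F_i\ge0$ for $1\le i<j$, and the first inequality is strict for $i\ge2$. Proposition~\ref{prop:mm} now gives $j!\,k_j>F_j$, a contradiction.

Thus $0\le s\le1$, and the strict form of Proposition~\ref{prop:cdt} gives $X\ge q+s^2$.
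\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The case $r=3$ is in the appendix. Let $r\ge4$, and assume the theorem for smaller $r$.

Given a counterexample, minimize $k_r-P_r$ over all pointwise smaller weightings that satisfy $M\ge1$ and \eqref{eq:barrier}. Here $q$ is fixed and $M=n-q$. This set is compact, and the condition on $\tp$ holds throughout it. The minimum is negative, so
\[
\xi:=X-q-1-(M-1)^2>0.
\]
As $X\le n$, this also forces $M>1$. Hence any weight can be lowered slightly.

Put $s_v=M-x_v$. The derivatives of $k_r$ and $P_r$ with respect to $\mu_v$ are $k_{r-1}(G_v)$ and $E_{r-1}(s_v)$. Minimality gives $k_{r-1}(G_v)\le E_{r-1}(s_v)$. The ego graph has total weight $q+s_v$, so \eqref{eq:top} and Lemma~\ref{lem:ego} show that
\[
0\le s_v\le1,\qquad \xi_v:=X(G_v)-q-s_v^2\ge0 .
\]
Thus $G_v$ satisfies the hypotheses with $(q-1,r-1,1+s_v)$ in place of $(q,r,M)$. Note that $q+3-r$ is unchanged. Its value of $\beta$ is $s_v-\xi_v/2$, so induction gives
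\begin{equation}\label{eq:lift}
k_{r-1}(G_v)\ge E_{r-1}(s_v)-\binom{q-1}{r-3}\frac{\xi_v}2 .
\end{equation}
With $3$ in place of $r$, \eqref{eq:lift} is an identity.

We have $\int s_v=q(M-1)+2\beta$ and $\xi=2(M-1-\beta)$. Substitution gives, for every $j\ge3$,
\[
\int E_{j-1}(s_v)=jP_j+\binom{q-1}{j-3}\frac{q\xi}2 .
\]
Also $\int k_{j-1}(G_v)=jk_j$. Integrating \eqref{eq:lift} and its triangle version therefore yields
\[
r(k_r-P_r)\ge\frac12\binom{q-1}{r-3}\Bigl(q\xi-\int\xi_v\Bigr)=3\binom{q-1}{r-3}(k_3-P_3).
\]
The right side is nonnegative by the triangle case and \eqref{eq:top}, a contradiction.
\end{proof}

\section{Applications}

We return to unweighted graphs and the notation of Section~\ref{sec:results}.

\noindent\textbf{Edges and Minimum Degree:} A minimum degree bound controls every $d_t$.

\begin{cor}\label{cor:mindeg}
If $G$ has edge density $e>1/2$ and minimum degree at least $(1-a)|V|$, then
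\[
k_r(G)\ge P_r\bigl(e,\min\{a,a_*\}\bigr)\qquad\text{for every }r\ge3.
\]
The bound is asymptotically sharp for every $a\ge\bar e$.
\end{cor}
\begin{proof}
Necessarily $a\ge\bar e$. Use Theorem~\ref{thm:main} if $a\le a_*$, and Proposition~\ref{prop:cdt} otherwise. Lemma~\ref{lem:model} gives sharpness.
\end{proof}

Dropping the edge density gives the inequality of~\cite[Conjecture 1.2]{Lo}. We do not address the description of the equality cases in that conjecture.

\begin{cor}\label{cor:lo}
Let $0<a<1/2$, and now put $q=\lceil1/a\rceil-2$ and $\bar a=1-qa$. If $G$ has minimum degree at least $(1-a)|V|$, then for every $r\ge3$,
\[
k_r(G)\ge\binom qr a^r+\binom q{r-1}a^{r-1}\bar a+\binom q{r-2}a^{r-2}\,\frac{\bar a(\bar a-a)}2 .
\]
\end{cor}
\begin{proof}
We may assume $r\le q+2$. Use equal weights of total $1/a=q+M$, so that $1<M\le2$ and $x\le1$. If \eqref{eq:barrier} holds, Theorem~\ref{thm:weighted} applies, and $X\le n$ gives $\beta\ge M(M-1)/2$. Otherwise Proposition~\ref{prop:cdt} gives the same formula with $\beta$ replaced by $M-1\ge M(M-1)/2$. Rescale by $a^r$.
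\end{proof}

\noindent\textbf{Stars and 3-profiles:} The homomorphism density of the star $K_{1,j}$ is the average of $(\deg v/|V|)^j$. By degree variance we mean the variance of $\deg v/|V|$.

\begin{cor}\label{cor:stars}
Let $G$ have edge density $e>1/2$, and let $a\in[\bar e,a_*]$.
\begin{enumerate}
\item If $k_3(G)\le P_3(e,a)$, then for every $j\ge2$ the homomorphism density of $K_{1,j}$ is at least $qa(1-a)^j+\bar a(1-b)^j$.
\item If the degree variance is at most $qa(a-\bar e)^2/(1-qa)$, then
\[
6k_3(G)\ge qa\bigl(3e-3(q+1)a+(q+1)(q+2)a^2\bigr).
\]
\end{enumerate}
Both bounds are asymptotically attained by $\mathcal M(e,a)$.
\end{cor}
\begin{proof}
The first part is Theorem~\ref{thm:convex}. For the second, $d_{qa}(G)<1-a$ would force a larger variance, by Jensen's inequality on the two groups of vertices. So Theorem~\ref{thm:main} applies, and the displayed expression is $6P_3(e,a)$.
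\end{proof}

Let $(p_0,p_1,p_2,p_3)$ be a limiting normalized $3$-profile, indexed by the number of edges. Then $e=(p_1+2p_2+3p_3)/3$, the degree variance is $p_2/3+p_3-e^2$, and $6k_3=p_3$. So the second part is a sharp constraint on $3$-profiles. At $a=a_*$ it reaches Razborov's bound, after which extra variance saves no triangles.

\section{Conclusions}

We have refined the clique density theorem by an average degree condition. For triangles, the refinement identifies one degree distribution that is optimal for all convex statistics.

The main remaining question is whether the fraction $(q+3-r)a$ in Theorem~\ref{thm:main} can be replaced by $qa$ when $r\ge4$. This would extend Theorem~\ref{thm:convex} to all cliques. It would also be useful to classify the equality cases, and to find the exact integer minima for graphs of a given order.

\appendix
\section{Proof of Theorem \ref{thm:weighted} for Triangles}

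We first rewrite the triangle count and prove two counting identities. We then prove a stronger inequality, Lemma~\ref{lem:key}, by induction over ego graphs, and deduce the theorem from it.

\subsection{Counting Identities}

Let $T$ be the total weight of ordered triples of pairwise non-adjacent vertices, with repetitions allowed. Let $T_v$ be the weight of ordered non-adjacent pairs in $C_v$, so that $T=\int T_v$. Put $A_v=\int_{C_v}x$ and $X_2=\int x^2=\int A_v$. Then
\begin{equation}\label{eq:basic}
T_v\le\min\{x_v^2,A_v\},\qquad 6k_3=n^3-3nX+3X_2-T,
\end{equation}
the second by inclusion--exclusion. For an integer $\ell$, define
\[
\rho=\ell-2n+X,\qquad D=2\ell-6n+6X-3X_2+T .
\]

\begin{lem}\label{lem:raz}
If $\rho\ge0$, then $D\le\min\{2\rho,\,2\rho^{3/2}\}$.
\end{lem}
\begin{proof}
By \eqref{eq:basic}, $D+6k_3$ depends only on $n$, $X$ and $\ell$. By Proposition~\ref{prop:cdt}, it suffices to treat complete multipartite graphs. Pad with empty classes so that there are $\ell+j$ classes with $j\ge0$, and write their weights as $1-z_i$. Then
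\[
z_i\le1,\qquad \rho=\sum z_i^2-j,\qquad D=2\sum z_i^3-2j.
\]
This gives $D\le2\rho$, which suffices if $\rho\ge1$. If $\rho\le1$, the numbers $(z_i)_+^2$ lie in $[0,1]$ and sum to at most $j+\rho$. Convexity of $t^{3/2}$ gives $\sum z_i^3\le j+\rho^{3/2}$.
\end{proof}

Fix a real number $m$. For an edge $vt$, define its overlap and its excess by
\[
y_{vt}=|C_v\cap C_t|,\qquad \varepsilon_{vt}=|C_v\cup C_t|-m .
\]
We write $\int_E$ for the weighted sum over \emph{ordered} edges $(v,t)$. Let $\mathcal Q$ be the set of ordered tuples $(u;v_1,v_2,v_3)$ in which $v_1v_2v_3$ is a triangle inside $C_u$.

Let $G^v$ be obtained from $G$ by making $C_v$ independent and joining it completely to the rest of the graph. We call this operation pivoting on $v$.

\begin{lem}[Pivot identities]\label{lem:pivot}
Let $\Lambda=3X_2-T-3mX$. Then
\begin{equation}\label{eq:pivot1}
\int_v\bigl(\Lambda(G)-\Lambda(G^v)\bigr)=|\mathcal Q|+3\int_Ey_{vt}\varepsilon_{vt}.
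\end{equation}
Suppose $\xi_v$ differs from $X(G_v)-(m-x_v)^2$ by a constant. Then every function $f$ on the vertices satisfies
\begin{equation}\label{eq:pivot2}
\int_v\xi_v\int_{u\in C_v}(f_u-f_v)=\int_{\mathcal Q}(f_u-f_{v_1})+2\int_E\varepsilon_{vt}\int_{u\in C_v\cap C_t}(f_u-f_v).
\end{equation}
\end{lem}
\begin{proof}
Put $w=X_2-T=\int_Ey$. This is the weight of the triples $(u;t,t')$ in which $tt'$ is an edge inside $C_u$. Put also $S=\int_Ey_{vt}|C_v\cup C_t|$. We have
\begin{align*}
X-X(G^v)&=2A_v-T_v-x_v^2,\\
X_2-X_2(G^v)&=\int_{C_v}x^2-x_v^3+\int_{t\notin C_v}(2x_ty_{vt}-y_{vt}^2).
\end{align*}
These integrate over $v$ to $w$ and $S$, respectively. Pivoting on $v$ creates no triple counted by $w$. It destroys $(u;t,t')$ exactly when $v\in C_u\cup C_t\cup C_{t'}$. So $w-w(G^v)$ integrates to $S+|\mathcal Q|$. Since $\Lambda=2X_2+w-3mX$, this proves \eqref{eq:pivot1}.

For \eqref{eq:pivot2}, take $u\in C_v$. Put $B=C_u\setminus C_v$, $R=V\setminus(C_u\cup C_v)$ and $p=m-|C_u\cup C_v|$, so that $m-x_v=p+|B|$. Let $U(\cdot,\cdot)$ denote the weight of ordered non-adjacent pairs between two sets. Each $t\in B$ has non-neighbors of weight $p+|B|+\varepsilon_{vt}$ in $B\cup R$. Therefore
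\[
X(G_v)=U(R,R)+2\int_{t\in B}\bigl(p+|B|+\varepsilon_{vt}\bigr)-U(B,B).
\]
It follows that
\[
X(G_v)-(m-x_v)^2=U(R,R)-p^2+J(v,u),\qquad
J(v,u):=|B|^2-U(B,B)+2\int_{t\in B}\varepsilon_{vt}.
\]
Both $R$ and $p$ are symmetric in $u$ and $v$. Hence $\xi_v-J(v,u)$ is symmetric, and its integral against $f_u-f_v$ over non-adjacent pairs vanishes. We may thus replace $\xi_v$ by $J(v,u)$ on the left of \eqref{eq:pivot2}. Finally, $|B|^2-U(B,B)$ is the weight of the pairs $(v_2,v_3)$ with $(u;v,v_2,v_3)\in\mathcal Q$.
\end{proof}

\subsection{A Stronger Inequality}

Fix $\theta\in[2\sqrt2-2,1]$, and put $\zeta=1-\theta$ and $\tau=1/(1+\zeta)$. Then
\[
0.82<\theta\le\tau\le1,\qquad \zeta^2<0.03,\qquad 1-\tau=\tau\zeta,\qquad \tau-\theta=\tau\zeta^2 .
\]
For $x\ge0$, define
\[
g(x)=\tau(x-\theta)_+,\qquad f(x)=1-\frac\tau{\max\{x,\tau\}},\qquad \kappa(x)=\min\Bigl\{2(\theta-x),\ \tau-\frac x2\Bigr\}.
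\]
We have $xf(x)\ge x-\tau$, and $0\le f\le1/2$ on $[0,2\theta]$. Also $g\ge f$, because $\tau(x-\theta)-(1-\tau/x)=\tau(x-1)^2/x$.

\begin{lem}\label{lem:kappa}
Let $\alpha_1,\alpha_2\in[0,\theta]$ and $y\ge0$ satisfy $\alpha_1+\alpha_2+y\le2\theta$. Put $x_i=\alpha_i+y$ and $c=1-f(x_1)-f(x_2)$. Then $2yc\le\kappa(\alpha_1)+\kappa(\alpha_2)$.
\end{lem}
\begin{proof}
Note that $0\le c\le1$. We check each choice of terms in the two minima. First,
\[
2yc\le2y\le2(\theta-\alpha_1)+2(\theta-\alpha_2).
\]

Second, we claim that $(x_i-\alpha_i)(1-2f(x_i))\le\tau-\alpha_i/2$. This is clear if $x_i\le\tau$. For fixed $x_i\in[\tau,2\tau]$, the left side is $(x_i-\alpha_i)(2\tau-x_i)/x_i$. It is affine in $\alpha_i$, at most $\tau$ at $\alpha_i=0$, and at most $\tau/4$ at $\alpha_i=\tau$. The claim follows. Summing over $i$ gives $2yc\le(\tau-\alpha_1/2)+(\tau-\alpha_2/2)$.

For the mixed choices, write $y=(\theta-\alpha_1)+(x_1-\theta)$. Using $c\le1-f(x_1)$ and $x_1\le2\theta-\alpha_2$, we obtain
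\[
2yc\le2(\theta-\alpha_1)+2\tau\Bigl(1-\frac\theta{2\theta-\alpha_2}\Bigr)\le2(\theta-\alpha_1)+\tau-\frac{\alpha_2}2 .
\]
The remaining choice is symmetric.
\end{proof}

For a weighted graph and an integer $\ell$, define
\begin{equation}\label{eq:omega}
\omega=\int\bigl(1-g(x)\bigr)-(\ell-1)\tau=\tau(1-\rho-Z),\qquad Z:=\int(\theta-x)_+ .
\end{equation}
The two expressions agree because $1-g(x)=\tau\bigl(2-x-(\theta-x)_+\bigr)$. Put
\[
\sigma=1-\omega,\qquad m=\omega+\tau,\qquad \delta=2-m=\sigma+\tau\zeta .
\]
The number $m$ estimates the weight of the last class of the model. Whenever $\rho\ge0$, we have $\omega\le\tau$, and so $\delta\ge\sigma\ge0$.

Call $(G,\ell)$ \emph{admissible} if $\rho\ge\sigma^2$. In that case $(1+\zeta)\omega\le1-\sigma^2=(1+\sigma)\omega$. So either $\omega\le0$ or $\sigma\ge\zeta$, and in both cases
\begin{equation}\label{eq:omegatheta}
\omega\le\theta .
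\end{equation}
Finally, define
\[
\psi(\delta,\rho)=\max_{0\le d\le\delta}(3d\rho-d^3),\qquad
\gamma(\omega,x)=\int_0^{(\omega-x)_+}\max\{\kappa(x),2s\}\,ds\ \ge0 .
\]
The maximum in $\psi$ is attained at $d=\min\{\delta,\sqrt\rho\}$. For $\delta,\rho>0$, the function $\psi$ is continuously differentiable, with $\partial_\rho\psi=3d$ and $\partial_\delta\psi=3(\rho-d^2)$.

\begin{lem}\label{lem:key}
If $(G,\ell)$ is admissible and $x_v\le2\theta$ for every $v$, then
\[
\Theta:=\psi(\delta,\rho)-D-3\int\gamma(\omega,x)\ \ge\ 0 .
\]
\end{lem}
\begin{proof}
If $\rho\ge1$, then $\omega\le0$ and $\delta\ge1$, so $\Theta\ge3\rho-1-D\ge0$ by Lemma~\ref{lem:raz}. The graph with no vertices has either $\rho\ge1$ or $\rho=\Theta=0$.

Take a counterexample with the fewest vertices. Minimize $\Theta$ over admissible pairs with pointwise smaller weights and arbitrary $\ell$. Only finitely many $\ell$ allow $0\le\rho\le1$, so the minimum is attained. It is negative, and no weight vanishes at the minimizer.

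All derivatives below are left derivatives with respect to one weight $\mu_v$. Write $x=x_v$ and $z=1-x$. Then $\rho'=-2z$. Since $g$ is nonnegative and nondecreasing, $\omega'=-\delta'\le1$. Also $X'=2x$, $X_2'=x^2+2A_v$ and $T'=3T_v$. So when $\delta,\rho>0$,
\begin{equation}\label{eq:deriv}
\tfrac13(\psi-D)'\ \ge\ H_v:=-2dz-(\rho-d^2)+2-4x+x^2+2A_v-T_v .
\end{equation}

\medskip
\noindent\textbf{Step 1: Every vertex has $x_v\ge\omega$.}
Let $L=\{u:x_u<\omega\}$, and suppose $v\in L$. By \eqref{eq:omegatheta} we have $Z>0$, so $\sigma,\delta,\rho>0$. Put
\[
h=\omega-x=z-\sigma>0,\qquad Y=\int_{u\in L\setminus C_v}(\theta-x_u).
\]
Since $(\rho-\sigma^2)'\le-2h<0$, lowering $\mu_v$ slightly preserves admissibility. We show that it lowers $\Theta$.

We have $Z\ge\theta x-A_v+Y$. By \eqref{eq:omega}, this says
\[
A_v\ge Y+\rho+x+\omega-1+\zeta h .
\]
Also $\sigma\le d\le\sigma+\zeta$ and $d^2\le\rho$. The two bounds on $T_v$ in \eqref{eq:basic} now give, respectively,
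\begin{align}
H_v&\ge2Y+2(1+\zeta)h-2d(z-d)\ \ge\ 2Y+2\omega h,\label{eq:H1}\\
H_v&\ge Y+(1+\zeta)h+(z-d)^2\ \ge\ Y+h+h^2/2 .\label{eq:H2}
\end{align}
In \eqref{eq:H1} we used $z-d\le h$. In \eqref{eq:H2} we used $(z-d)^2\ge(h-\zeta)_+^2\ge h^2/2-\zeta h$.

While $\mu_v$ decreases, restrict the integral of $\gamma$ to the original set $L$, and freeze each $\kappa(x_u)$ at its original value. Since $\kappa$ is decreasing, this gives a lower bound on the integral that is exact at the starting point. For $u\in C_v$ we have $(\omega-x_u)'\le0$, and for other $u$ we have $(\omega-x_u)'\le1$. So the derivative of the lower bound is at most
\[
K=\gamma(\omega,x)+\int_{u\in L\setminus C_v}\max\{\kappa(x_u),2(\omega-x_u)\}.
\]
To contradict minimality, it suffices to prove $K<H_v$.

If $\omega>\tau/2$, then $\kappa(x)<2\omega$, and so $\gamma(\omega,x)<2\omega h$. By \eqref{eq:omegatheta}, the integral in $K$ is at most $2Y$. Hence $K<H_v$ by \eqref{eq:H1}.

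If $\omega\le\tau/2$, put
\[
\lambda=\frac{\tau-\theta+\omega/2}{\theta-\omega},\qquad\text{so that}\qquad
0<\lambda\le\frac{\zeta^2+1/4}{1/2-\zeta^2}<0.6<\tau\theta .
\]
For $u\in L$ we have $\max\{\kappa(x_u),2(\omega-x_u)\}\le\tau-x_u/2\le(1+\lambda)(\theta-x_u)$. Hence
\[
K\le(1+\lambda)Y+h(\tau-x/2).
\]
Combining \eqref{eq:H1} and \eqref{eq:H2} with weights $\lambda$ and $1-\lambda$ gives
\[
H_v\ge(1+\lambda)Y+h\bigl[1+h/2-\lambda(1+h/2-2\omega)\bigr].
\]
Since $h/2<\omega$, the bracket is strictly larger than
\[
1+h/2-\lambda(1-\omega)=\tau-x/2+(\tau\theta-\lambda)\zeta\ \ge\ \tau-x/2 .
\]
Again $K<H_v$. Thus $L$ is empty.

\medskip
\noindent\textbf{Step 2: Every ego graph is admissible.}
Now $\Theta=\psi-D<0$, so Lemma~\ref{lem:raz} forces $\rho>\delta^2$. By \eqref{eq:omega}, also $\delta>0$. Therefore $d=\delta$ and
\[
\Theta=3\delta\rho-\delta^3-D .
\]
Moreover $m=\tau(2-\rho-Z)\le\tau(2-\delta^2)$. This rearranges to $\theta m\ge1+(m-1)^2\ge m^2/2$, so
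\begin{equation}\label{eq:m}
m\le2\theta .
\end{equation}

A subscript $v$ on $\rho,D,\omega,\sigma,\delta$ will refer to the pair $(G_v,\ell-1)$. We have $\rho_v=\rho-1+2x_v-2A_v+T_v$. Put $z_v=1-x_v$ and $d_v=\delta-z_v$. By Step 1, $d_v\ge\delta-\sigma\ge0$. Expansion shows that
\[
\xi_v:=\rho_v-d_v^2=-H_v .
\]
Since $\rho>\sigma^2$, any weight can be lowered slightly. The inequality $\Theta\le\psi-D$ always holds, and it is an equality at the minimizer. So minimality and \eqref{eq:deriv} give $\xi_v\ge0$.

Write $f_u=f(x_u)$. Let $W_v$ be the decrease of $\int g(x)$ on passing from $G$ to $G_v$. Then
\begin{equation}\label{eq:W}
W_v\ge\int_{C_v}f,\qquad \omega_v=m-x_v+W_v,\qquad \sigma_v=d_v-W_v,\qquad \delta-\delta_v=W_v+\tau-x_v .
\end{equation}
As $\rho_v\ge d_v^2\ge0$, we get $0\le\sigma_v\le d_v\le\sqrt{\rho_v}$. So $(G_v,\ell-1)$ is admissible. It has fewer vertices than $G$, and hence satisfies the lemma.

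\medskip
\noindent\textbf{Step 3: Averaging over pivots.}
In $G_v$, a vertex $t$ has non-neighbors of weight $x_t-y_{vt}$, and
\[
\omega_v-(x_t-y_{vt})=W_v-\varepsilon_{vt}.
\]
Put $\gamma_{vt}=\gamma(\omega_v,x_t-y_{vt})$. The function $s\mapsto3s\rho_v-s^3$ is concave on $s\ge0$, with slope $3\xi_v\ge0$ at $d_v$. So the lemma for $G_v$ gives
\begin{equation}\label{eq:Dv}
D_v\le3d_v\rho_v-d_v^3+3\xi_v(\delta_v-d_v)-3\int_{t\notin C_v}\gamma_{vt}.
\end{equation}

Hold $\ell$, $n$ and $\delta$ fixed. Then $\Phi:=3\delta\rho-\delta^3-D$ differs from $\Lambda$ by a constant, and $\Phi(G)=\Theta$. The graph $G^v$ has $\rho=\rho_v+z_v^2$ and $D=D_v+2z_v^3$. Substituting \eqref{eq:Dv}, $\delta=d_v+z_v$ and $\rho_v=d_v^2+\xi_v$ gives
\[
\Phi(G^v)\ \ge\ 3\xi_v(\delta-\delta_v)+3\int_{t\notin C_v}\gamma_{vt}
\ \ge\ 3\xi_v\int_{u\in C_v}(f_u-f_v)+3\int_{t\notin C_v}\gamma_{vt}.
\]
The second inequality uses \eqref{eq:W}, $\xi_v\ge0$ and $x_vf_v\ge x_v-\tau$.

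Since $d_v=1-(m-x_v)$, the quantity $\xi_v$ differs from $X(G_v)-(m-x_v)^2$ by a constant. Integrate over $v$, apply both pivot identities, and symmetrize. This yields
\begin{equation}\label{eq:total}
n\Theta\ \ge\ \int_{\mathcal Q}\bigl(1+3f_u-f_{v_1}-f_{v_2}-f_{v_3}\bigr)+3\int_EI_{vt},
\end{equation}
where
\[
I_{vt}=\varepsilon_{vt}\bigl(y_{vt}(1-f_v-f_t)+2\pi_{vt}\bigr)+\frac{\gamma_{vt}+\gamma_{tv}}2,\qquad
\pi_{vt}=\int_{C_v\cap C_t}f .
\]
It remains to show that the right side of \eqref{eq:total} is nonnegative.

\medskip
\noindent\textbf{Step 4: The edge terms.}
Fix an edge $vt$, drop its subscripts, and put $c=1-f_v-f_t\ge0$. By \eqref{eq:W}, $\pi\le\min\{W_v,W_t\}$. We claim that
\begin{equation}\label{eq:edge}
I_{vt}\ge\tfrac12\pi(W_v+W_t).
\end{equation}

If $\varepsilon\ge0$, use $\gamma_{vt}\ge(W_v-\varepsilon)_+^2\ge2\pi(W_v-\varepsilon)-\pi^2$ and the same bound for $\gamma_{tv}$. They give $I_{vt}\ge\pi(W_v+W_t)-\pi^2$, which implies \eqref{eq:edge}.

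If $\varepsilon<0$, put $\alpha_1=x_t-y$ and $\alpha_2=x_v-y$. Then $\alpha_1<\omega_v\le\theta$ and $\alpha_2<\omega_t\le\theta$. By \eqref{eq:m}, $\alpha_1+\alpha_2+y=m+\varepsilon\le2\theta$. So Lemma~\ref{lem:kappa} gives $\kappa(\alpha_1)+\kappa(\alpha_2)\ge2yc$. Splitting the integral that defines $\gamma_{vt}$ at $|\varepsilon|$, we find
\[
\gamma_{vt}\ge|\varepsilon|\kappa(\alpha_1)+2|\varepsilon|W_v+W_v^2\ge|\varepsilon|\bigl(\kappa(\alpha_1)+2\pi\bigr)+\pi W_v .
\]
Adding the corresponding bound for $\gamma_{tv}$ proves \eqref{eq:edge}.

Summing \eqref{eq:edge} over ordered edges and exchanging the order of summation gives
\begin{equation}\label{eq:edgesum}
3\int_EI_{vt}\ \ge\ 3\int_u\Bigl(\int_{C_u}f\Bigr)\Bigl(\int_{v\in C_u}f_v\,|C_v\setminus C_u|\Bigr)
=\int_u\int_{C_u^3}\ \frac12\sum_{i\ne j}f_{v_i}f_{v_j}\frac{|C_{v_j}\setminus C_u|}{x_u}.
\end{equation}
The last sum runs over the six ordered pairs of distinct indices in $\{1,2,3\}$.

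\medskip
\noindent\textbf{Step 5: The triangle terms.}
Consider a tuple in $\mathcal Q$ whose term in \eqref{eq:total} is negative, say equal to $-\Delta$. Put $p_i=f_{v_i}-f_u$. Then $p_1+p_2+p_3=1+\Delta$ and $p_i\le1/2$, so each $p_i$ is positive. Thus $x_{v_j}=\tau/(1-f_{v_j})$, while $x_u\le\tau/(1-f_u)$. Hence
\[
\frac{|C_{v_j}\setminus C_u|}{x_u}\ge\frac{x_{v_j}}{x_u}-1\ge\frac{p_j}{1-f_{v_j}}\ge\frac{p_j}{1-p_j}.
\]
At this tuple, the last integrand in \eqref{eq:edgesum} is therefore at least
\[
\frac12\sum_jp_j^2\,\frac{1+\Delta-p_j}{1-p_j}\ \ge\ \frac{1+\Delta}2\sum_jp_j^2\ \ge\ \frac{(1+\Delta)^3}6\ \ge\ \Delta ,
\]
using $(1+\Delta)^3\ge27\Delta/4$. At every other tuple it is nonnegative. So \eqref{eq:edgesum} pays for all negative terms in \eqref{eq:total}. We conclude that $n\Theta\ge0$, a contradiction.
\end{proof}

\subsection{Completing the Proof}

Suppose $G$ satisfies the hypotheses of Theorem~\ref{thm:weighted} with $r=3$, and $k_3<P_3$.

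We first arrange that $x_v\le M$ for every $v$. Choose $0<\eta<1$ with $q\eta^2<P_3-k_3$, and split vertices into non-adjacent twins until all weights are at most $\eta$. While some vertex has $x_v>M$, join it to a non-neighbor $u\ne v$. This lowers $X$ by $2\mu_u\mu_v$ and does not increase $\tp_q$. It changes $k_3-P_3$ by
\[
\mu_u\mu_v\bigl(n-|C_u\cup C_v|-q\bigr)=\mu_u\mu_v\bigl(M-|C_u\cup C_v|\bigr)<0 .
\]
Condition \eqref{eq:barrier} never fails during this process. At its first failure it would fail by at most $2\eta^2$, and Proposition~\ref{prop:cdt} would give $k_3\ge P_3-q\eta^2$. So the process ends at a counterexample with $x\le M$.

Choose $\theta$ with $|\{x>\theta\}|\le q\le|\{x\ge\theta\}|$. Then
\[
\int(x-\theta)_+=\tp_q-q\theta\le q(1-\theta).
\]
Hence $\theta\le1$ and $X\le\theta n+q(1-\theta)=q+\theta M$. Together with \eqref{eq:barrier}, this gives $\theta M\ge1+(M-1)^2$. It follows that $\theta\ge2\sqrt2-2$ and $M\le2\theta$.

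Take $\ell=q+2$ and $\delta_0=2-M$. Condition \eqref{eq:barrier} says that $\rho\ge\delta_0^2$. Also
\[
m=n-\int g(x)-q\tau\ge n-q\tau\zeta-q\tau=M .
\]
So $0\le\sigma\le\delta\le\delta_0\le\sqrt\rho$, and $(G,\ell)$ is admissible. Lemma~\ref{lem:key} gives
\[
D\le\psi(\delta,\rho)\le3\delta_0\rho-\delta_0^3 .
\]

Finally, $3\delta_0\rho-\delta_0^3-D=6(k_3-P_3)$. Indeed, each side is $3X_2-T-3MX$ plus a function of $q$ and $M$, and both vanish on the complete multipartite graph with $q$ classes of weight $1$ and one of weight $M$. Thus $k_3\ge P_3$, a contradiction. \qed

\end{document}
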